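\documentclass[12pt,notitlepage]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\nul}{\text{\o}}

\begin{document}

\title{Directed unimodularity and the existence of stable matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which domains of firms' preferences guarantee a stable matching in discrete markets. A market may have any number of identical workers of each type, a firm hires at most one worker of a type, and every domain includes the firms that want just one given type. Form matrices whose columns record how a firm's choice responds when one worker becomes available. Directed unimodularity requires determinant one of every such matrix that can be joined to the identity through nonsingular convex combinations. We show that this condition is necessary for the guarantee, and that a stronger version of it is sufficient. When the domain satisfies a rank condition, which we call having no bottleneck, directed unimodularity is both necessary and sufficient. Our sufficient condition covers substitutes, cross-side complements, unidirectional substitutes and complements, and total unimodularity. The proof refines Brouwer's degree by counting cliques of solutions.
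\end{abstract}

\section{Introduction}

In a market without transfers, whether a complementarity destroys stability depends on which worker sets it off. Take a skilled worker $s$, an unskilled worker $u$, and three preferences from \cite{H21}:
\begin{equation}\label{in1}
f_1:\{s,u\}\succ\{s\}\succ\emptyset\qquad
f_2:\{s\}\succ\{u\}\succ\emptyset\qquad
f_3:\{u\}\succ\{s\}\succ\emptyset .
\end{equation}
If $u$ is available and $s$ becomes available too, the choice of $f_1$ changes by the vector $(1,1)$ and the choice of $f_2$ by $(1,-1)$. We call these vectors \textbf{responses} to $s$. Likewise, $(-1,1)$ is a response of $f_3$ to $u$. A market with $f_1$ and $f_2$ always has a stable matching, whereas a market with $f_1$ and $f_3$ may have none.

Determinants detect this difference once we keep track of direction. Put a response to $s$ in the first column of a matrix and a response to $u$ in the second. Then $f_1$ and $f_2$ generate only triangular matrices of determinant $1$, while $f_1$ and $f_3$ generate the first matrix below, whose determinant is $2$:
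\begin{equation}\label{in2}
\begin{pmatrix}1&-1\\1&1\end{pmatrix}
\qquad\qquad
\begin{pmatrix}1&-1&-1\\-1&1&-1\\-1&-1&1\end{pmatrix}.
\end{equation}

Large determinants cannot be the whole explanation. The substitutable preference $\{a\}\succ\{b,c\}\succ\{b\}\succ\{c\}\succ\emptyset$ and its relabelings generate the second matrix in (\ref{in2}). Two disjoint copies of that matrix have determinant $16$, and yet substitutable preferences guarantee a stable matching. What separates the two cases is the position of the matrix. Mix the first matrix with the identity, giving it weight $t$. The determinant is $1+t^2$, which never vanishes. By contrast, every path of mixtures from the identity to the matrix of determinant $16$ passes through a singular matrix.

This paper shows that the distinction is general. A domain of firms' preferences satisfies \textbf{directed unimodularity} (DU) if every matrix of responses that can be reached from the identity through nonsingular mixtures has determinant $1$. We allow any number of identical workers of each type, with a firm hiring at most one of a type, and we assume that the domain contains the preferences $\{w\}\succ\emptyset$. Our main result (Theorem \ref{main}) is that
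\begin{quote}
\emph{a domain without bottlenecks guarantees a stable matching if and only if it satisfies DU.}
\end{quote}
Roughly, a bottleneck is a group of types that affects two or more others, all interdependent with it, only in fixed proportions. A domain that contains all unit-demand preferences has no bottleneck, and neither do the domains of \cite{O08} and \cite{H21}. For domains with bottlenecks we prove less: DU is still necessary, and a stronger version of it is sufficient (Theorem \ref{general}).

The main difficulty is sufficiency. Degree theory gives a fractional solution of the market-clearing equations at which the Jacobian has positive determinant. If that determinant is $1$, the solution is integral. But it might be $16$, so we need a solution whose Jacobian lies in the same region as the identity. For substitutes, monotonicity supplies one. In general there is no order to work with. We instead define a graph on the set of fractional solutions and show that a weighted count of its cliques is invariant. The value of this invariant forces a solution of the required kind (Theorem \ref{fixed}).

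\subsection{Related literature}

For quasi-linear markets, the unimodularity theorem of \cite{DKM01} and \cite{BK19} says that a demand type guarantees an equilibrium, for all concave valuations and all relevant supplies, exactly when it is unimodular. Theorem \ref{main} is a counterpart without transfers.

The closest earlier papers are \cite{H21,H23a}. The first introduced unidirectional substitutes and complements (USC), proved existence by a two-stage Deferred Acceptance mechanism, and showed that substitutes and complements are always mutual under quasi-linear utility. That contrast is our reason for labeling each change of demand by the worker who causes it. The second brought demand types to discrete matching and proved that total unimodularity is sufficient. It noted that this condition is independent of the substitutes condition of \cite{RS90}, and asked whether the necessity half of the unimodularity theorem has an analogue. Theorem \ref{general} implies the existence results under these three conditions, and under the two-sided form of the same-side substitutability and cross-side complementarity (SSCC) condition of \cite{O08}.

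The classical necessity results, such as \cite{HK08}, let the other firms have arbitrary unit-demand preferences, and so they lead back to substitutability. Our counterexamples use only firms from the domain under study. Other sufficient conditions exploit the fact that there is a single copy of each worker \citep{H22,H23b,IRSG26}, and our results do not subsume them. Stable matchings with arbitrary capacities in unimodular hypergraphs are studied by \cite{BCS25} and \cite{C26}. \cite{NV18} and \cite{CKK19} accommodate complementarities by adjusting capacities or passing to large markets.

Several of our tools are borrowed. Describing stable matchings by cutoffs follows \cite{A00} and \cite{AL16}. Triangulations of the integer lattice are standard in discrete fixed point theory \citep{IMT05,LTY07}, and \cite{CG98} relate principal minors to integral solutions of linear complementarity problems. Clique polynomials come from graph theory \citep{HL94}; we know of no earlier use of them to refine the degree.

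Section \ref{model} sets up the model and defines DU. Section \ref{results} states the results, Section \ref{app} applies them to a market with teams, and Section \ref{concl} describes what remains open. All proofs are in the Appendix.

\section{Model}\label{model}

\subsection{Discrete matching market}

Let $W$ be a set of $n$ worker \textbf{types}. We identify subsets of $W$ with their indicator vectors and write $e_w$ for the unit vectors. A firm hires at most one worker of each type and has a strict preference over $2^W$. Its favorite subset of $X\subseteq W$ is $Ch(X)$. When we display a preference, we omit the sets ranked below $\emptyset$. A \textbf{domain} is any set $\mathcal{P}$ of such preferences that contains the \textbf{single-job} preference $\{w\}\succ\emptyset$ for each $w\in W$.

A \textbf{market} over $\mathcal{P}$ has a finite set $F$ of firms, each with a preference from $\mathcal{P}$. Several firms may have the same preference. There are $q_w\geq1$ workers of type $w$, who share a strict preference over $F\cup\{\nul\}$, where the null firm $\nul$ stands for being unmatched. A firm ranked above $\nul$ is acceptable to $w$.

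A \textbf{matching} $\eta$ assigns each worker to an element of $F\cup\{\nul\}$, with no firm in $F$ receiving two workers of one type. Let $\eta(f)$ be the set of types at $f$. Let $A_f(\eta)$ be the set of types \textbf{available} to $f$, meaning that some worker of the type weakly prefers $f$ to her assignment. Thus $\eta(f)\subseteq A_f(\eta)$.

\begin{definition}
A matching $\eta$ is \textbf{stable} if no worker is at an unacceptable firm and $\eta(f)=Ch_f(A_f(\eta))$ for all $f\in F$. A domain \textbf{guarantees a stable matching} if every market over it has one.
\end{definition}

When all $q_w=1$, this is the usual many-to-one market with the usual notion of stability. So our existence results apply to that market. Our necessity results use larger supplies.

\subsection{Directed unimodularity}

\begin{definition}
A \textbf{response} to $w$ is a nonzero vector $Ch(X\cup\{w\})-Ch(X)$, where $w\notin X\subseteq W$ and $Ch$ comes from a preference in $\mathcal{P}$. Let $D_w$ be the set of responses to $w$. A \textbf{response matrix} is a $W\times W$ matrix whose $w$-th column lies in $D_w$ for every $w$.
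\end{definition}

If a firm rejects the new worker, its choice does not change. Hence every $d\in D_w$ has $d_w=1$. For $v\neq w$, an entry $d_v=-1$ says that $w$ is a substitute to $v$, and $d_v=1$ says that $w$ is a complement to $v$, in the sense of \cite{H21}. Because of the single-job preferences, the identity $I$ is a response matrix. Let $K=\prod_w\operatorname{conv}D_w$ be the convex hull of the response matrices.

\begin{definition}
A response matrix is \textbf{reachable} if it is joined to $I$ by a continuous path in $K$ on which the determinant is positive. The domain satisfies \textbf{directed unimodularity} if every reachable response matrix has determinant $1$.
\end{definition}

Draw an arc from $w$ to $v\neq w$ if some $d\in D_w$ has $d_v\neq0$. We call the strongly connected components of this graph \textbf{tiers}. In the domain of all USC preferences, the skilled workers form one tier and the unskilled workers another.

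\begin{definition}
A \textbf{bottleneck} is a nonempty subset $J$ of a tier $T$, with $|T\setminus J|\geq2$, such that the responses to members of $J$, restricted to the coordinates in $T\setminus J$, are all multiples of one vector.
\end{definition}

For example, there is no bottleneck if, for all distinct $w,v$ in a tier, $e_w-e_v$ or $e_w+e_v$ is a response to $w$. Section \ref{app} gives a much sparser domain without bottlenecks.

To treat arbitrary domains we need a variant of DU. The response matrices \emph{of a tier} $T$ are the $T\times T$ blocks of response matrices. Let $K_T$ be their convex hull.

\begin{definition}
A response matrix of $T$ is \textbf{weakly reachable} if it is joined to $I$ by a continuous path on which the determinant is nonnegative and which, except at its ends, lies in the relative interior of $K_T$. The domain satisfies \textbf{strong DU} if in each tier every weakly reachable response matrix has determinant at most $1$.
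\end{definition}

\section{Characterization}\label{results}

\begin{theorem}\label{main}
A domain without bottlenecks guarantees a stable matching if and only if it satisfies DU.
\end{theorem}

The guarantee concerns infinitely many markets, whereas DU asks whether finitely many given points are connected in one semialgebraic set. The latter question is decidable \citep{BPR06}. So an algorithm can tell whether a domain without bottlenecks guarantees a stable matching.

We deduce Theorem \ref{main} from the next result, by showing that DU implies strong DU when there is no bottleneck.

\begin{theorem}\label{general}
Let $\mathcal{P}$ be any domain.
\begin{description}
\item[(i)] If $\mathcal{P}$ guarantees a stable matching, it satisfies DU.
\item[(ii)] If $\mathcal{P}$ satisfies strong DU, it guarantees a stable matching.
\end{description}
\end{theorem}

\begin{example}\label{classical}
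Consider a path of nonsingular matrices with nonpositive off-diagonal entries that starts at or near $I$. By the Perron--Frobenius theorem, the eigenvalue of least real part is real. It cannot cross zero, so every matrix $M$ on the path is a nonsingular M-matrix. The principal submatrices of such a matrix have positive determinants and nonnegative inverses \citep[Chapter 6]{BP94}. Taking a Schur complement gives
\begin{equation}\label{hadamard}
\det M\leq M_{ww}\det M_{-w},
\end{equation}
where $M_{-w}$ omits row and column $w$. If the diagonal entries are $1$, it follows that $\det M\leq1$.

Under substitutes, all matrices in $K$ have nonpositive off-diagonal entries, so DU holds. Under SSCC the same is true after we change the signs of the rows and columns of one group. Under USC the matrices are block triangular, and the argument applies to each diagonal block. The three full domains have no bottlenecks, so they satisfy strong DU and guarantee a stable matching. Under the total unimodularity condition of \cite{H23a}, no block of a response matrix has determinant above $1$, so Theorem \ref{general}(ii) applies.

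Conversely, suppose a domain contains all the preferences $\{v\}\succ\{w\}\succ\emptyset$ and exhibits some complementarity. Then it generates the first matrix in (\ref{in2}) as a block, with unit columns elsewhere, and DU fails. This is the familiar maximality of substitutes.
\end{example}

Theorem \ref{general}(ii) rests on the following result. Triangulations are locally finite, and their simplices are closed and $n$-dimensional. A map is proper if preimages of bounded sets are bounded.

\begin{theorem}\label{fixed}
Let $\mathcal{C}$ be a polytope of $n\times n$ matrices. Let $\Phi:\R^n\to\R^n$ be continuous and proper, and affine on each simplex of a triangulation, with nonsingular Jacobians that lie in $\mathcal{C}$. Suppose some point has exactly one preimage, and this preimage is interior to a simplex whose Jacobian $M_0$ has positive determinant. Let $\Omega$ be the connected component of $M_0$ in $\{M\in\mathcal{C}:\det M\geq0\}$. Then every point of $\R^n$ has a preimage in a simplex whose Jacobian lies in $\Omega$.
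\end{theorem}

\section{Application}\label{app}

We now combine arbitrary substitutes with overlapping teams of perfect complements. Let $W=V\cup G$, where $V$ is a set of generalists and $G=\{1,\dots,k\}\times\{1,\dots,l\}$, with $k,l\geq2$, is a set of specialists. Specialist $(i,j)$ knows product $i$ and region $j$. Each row of $G$ is a product team, and each column is a regional team. In addition, a generalist $y$ belongs to the team of the first row, and another generalist $z$ to the team of the first column. The \textbf{team domain} consists of the single-job preferences, all substitutable preferences for which only subsets of $V$ are acceptable, and the preference $X\succ\emptyset$ for each team $X$.

\begin{theorem}\label{teams}
The team domain has no bottleneck and satisfies DU. Hence it guarantees a stable matching.
\end{theorem}

None of the conditions in Example \ref{classical} covers this domain. The team of the first row has at least three members, all mutual complements, so SSCC and USC fail for every division into two groups. The substitutable firms violate total unimodularity, and when $|V|\geq6$ they generate a response matrix of determinant $16$.

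\begin{example}
Suppose a third generalist $y'$ joins the team of the second row. For $y$, $(1,2)$ and $(2,2)$, take as responses the teams of the first row, the second column and the second row. For $y'$ take $e_{y'}-e_y$, and use unit vectors for all other types. The resulting matrix $M$ satisfies $\det((1-t)I+tM)=1+t^4$. By Theorem \ref{general}(i), some market over the modified domain has no stable matching.
\end{example}

\section{Concluding remarks}\label{concl}

One case is left undecided: a domain that has a bottleneck and satisfies DU but not strong DU. We do not know whether such a domain exists, or whether it would guarantee a stable matching. We also do not claim that DU is necessary when there is only one worker of each type.

Our proof gives no efficient mechanism, and one should not be expected when the number of types grows. Markets in which each firm wants a single set, and these sets form a totally unimodular matrix, satisfy strong DU. Finding a stable matching in them is PPAD-complete \citep{C26}.

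\section{Appendix}

The proof of Theorem \ref{main} uses Theorem \ref{general}, whose proof uses Theorem \ref{fixed}. Besides dimension counts, we use three standard facts about semialgebraic sets \citep{BCR98}. Such a set has finitely many connected components, each of them path connected. If it is nonempty, then near some of its points it is a smooth manifold of the same dimension. A connected manifold stays connected when a closed semialgebraic subset of codimension at least $2$ is removed.

\subsection{Proof of Theorem \ref{main}}

By Theorem \ref{general}, it suffices to show that DU implies strong DU when there is no bottleneck. Fix a tier $T$, restrict all vectors to $T$, and in this subsection let $n=|T|$. The case $n=1$ is trivial, so assume $n\geq2$.

Let $S_w$ be the span of the responses to $w$, and let $S_J=\sum_{w\in J}S_w$. Then
\begin{equation}\label{rank}
\dim S_J\geq\min\{n,|J|+2\}\qquad\text{for all nonempty }J\subseteq T.
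\end{equation}
Indeed, $S_J$ contains $e_w$ for $w\in J$. The remaining dimensions come from the absence of bottlenecks if $|J|\leq n-2$, and from strong connectivity if $|J|=n-1$.

Let $\mathcal{S}=\prod_wS_w$ be the space of matrices whose $w$-th column lies in $S_w$, and let $N=\dim\mathcal{S}$. Let $Q$ be the set of matrices obtained from the relative interior of $K_T$ by multiplying columns by positive numbers. It is convex and open in $\mathcal{S}$. Call the components of $\{M\in Q:\det M>0\}$ \textbf{chambers}. We will show that two chambers never touch inside $Q$.

For $u\neq0$ let $J(u)=\{w:u\perp S_w\}$, and let $[u]$ be its class in the real projective space $\mathbb{P}^{n-1}$. Define
\begin{align*}
E&=\{(M,[u])\in\mathcal{S}\times\mathbb{P}^{n-1}:u^{\top}M=0\},\\
E^\circ&=\{(M,[u])\in E:J(u)=\emptyset,\ \operatorname{rank}M=n-1\}.
\end{align*}
The fiber of $E$ over $[u]$ is $\prod_w(S_w\cap u^\perp)$, of dimension $N-n+|J(u)|$. So $E^\circ$, which is open in $E$, is a manifold of dimension $N-1$.

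\begin{lemma}\label{dimension}
The set $E\setminus E^\circ$ has dimension at most $N-3$. The pairs in $E$ for which some $n-1$ columns of $M$ are linearly dependent form a set of dimension at most $N-2$.
\end{lemma}

\begin{proof}
Call $u$ \emph{good} if $J(u)=\emptyset$ and
\begin{equation}\label{good}
\dim\sum_{w\in J}(S_w\cap u^\perp)\geq|J|\qquad\text{whenever }1\leq|J|\leq n-1.
\end{equation}
We divide $E$ into three parts.

(1) \emph{Pairs with $J(u)=J\neq\emptyset$.} Here $S_J\neq\R^n$, so $\dim S_J\geq|J|+2$ by (\ref{rank}). These pairs have dimension at most $(n-1-\dim S_J)+(N-n+|J|)\leq N-3$.

(2) \emph{Pairs with $u$ good.} By the theorem of \cite{R42}, one can pick linearly independent vectors, one from each of a family of subspaces, if any $j$ of the subspaces span at least $j$ dimensions. Let $\Delta_w$ be the determinant, in a basis of $u^\perp$, of the columns other than $w$. By (\ref{good}), each $\Delta_w$ is a nonzero polynomial on the fiber over $[u]$. So the set where some $\Delta_w$ vanishes has codimension at least $1$ in the fiber. Since $\Delta_w$ does not involve column $w$, these polynomials have no common factor. So the set where all of them vanish, which is where $\operatorname{rank}M\leq n-2$, has codimension at least $2$. Both bounds of the lemma therefore hold on this part.

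(3) \emph{Pairs with $J(u)=\emptyset$ and $u$ not good.} It suffices to show that these $u$ form a subset of $\R^n$ of dimension at most $n-2$, since the pairs then have dimension at most $(n-3)+(N-n)$.\footnote{The argument adapts the classical count of focal points of a family of lines in projective geometry.}

Fix $J$ with $1\leq|J|\leq n-1$, and let $U(u)$ be the orthogonal complement of the sum in (\ref{good}). A vector $u'$ lies in $U(u)$ exactly when for each $w\in J$ there is a number $\rho_w$, its \emph{ratio} at $w$, with $u'-\rho_wu\perp S_w$. Put two members of $J$ in the same class if every vector of $U(u)$ has the same ratio at both. Condition (\ref{good}) fails for $J$ when $\dim U(u)\geq n-|J|+1$. Fix $a\geq n-|J|+1$ and a partition $J_1,\dots,J_k$ of $J$. Let $Y$ be the semialgebraic set of $u$ with $J(u)=\emptyset$, $\dim U(u)=a$, and these classes.

Suppose $\dim Y=n-c$ with $c\in\{0,1\}$. Take $u$ near which $Y$ is a smooth manifold of this dimension. Let $\Theta$ be its tangent space at $u$, and let $U=U(u)$. If $u'\in U$ is close to $u$, its ratios are nonzero, so $S_w\cap u'^{\perp}=S_w\cap u^\perp$ for $w\in J$. Hence $U(u')=U$, the classes are unchanged, and $u'\in Y$. It follows that $U\subseteq\Theta$.

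The spaces $U(\cdot)$ form a smooth vector bundle over $Y$ near $u$. Choose a smooth local section $\varphi$ such that $\varphi(u)$ has distinct ratios $\rho_1,\dots,\rho_k$ on the $k$ classes. Let $\Lambda:\Theta\to\R^n$ be its derivative at $u$. Since $\varphi$ maps nearby points of $U$ into $U$, we have $\Lambda U\subseteq U$. For $u'\in Y$ near $u$ we have $\varphi(u')-\rho_i(u')u'\perp S_{J_i}$, with $\rho_i(\cdot)$ smooth. Differentiating gives
\[
(\Lambda-\rho_i)\Theta\subseteq S_{J_i}^\perp+\R u .
\]
The space on the right contains $U$ and has dimension $n-\dim S_{J_i}+1$. So the map $\Theta/U\to\R^n/U$ induced by $\Lambda-\rho_i$ has a kernel of dimension at least $\dim S_{J_i}-1-c$. These kernels are linearly independent, because they consist of eigenvectors for distinct eigenvalues. Therefore
\[
\sum_{i=1}^k(\dim S_{J_i}-1-c)\leq n-c-a\leq|J|-1.
\]
If every class has at most $n-2$ members, the left side is at least $|J|$ by (\ref{rank}), a contradiction. Otherwise $J$ is a single class with $n-1$ members. Then $S_J=\R^n$ and $U=\R u$, contradicting $a\geq2$.
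\end{proof}

\begin{lemma}\label{local}
Every point of $E$ has arbitrarily small open neighborhoods whose intersection with $E^\circ$ is nonempty and connected.
\end{lemma}

\begin{proof}
Let the point be $(M,[u])$, and let $J=J(u)$, which may be empty. Write nearby points of $\mathbb{P}^{n-1}$ as $[u']$ with $u'=u+\xi+\zeta$, where $\xi\in S_J$ and $\zeta\perp S_J+\R u$. Let $d^w$ denote the columns of a nearby matrix. For $w\notin J$, the equation $u'\cdot d^w=0$ determines one coordinate of $d^w$ as a smooth function of $u'$ and the other coordinates. For $w\in J$ it reads $\xi\cdot d^w=0$. Hence there are arbitrarily small neighborhoods $\mathcal{N}$ in $E$ that are the product of an open ball with
\[
\{(\xi,(d^w)_{w\in J}):\ |\xi|<\varepsilon,\ (d^w)_{w\in J}\in\mathcal{B},\ \xi\cdot d^w=0\text{ for all }w\in J\},
\]
where $\mathcal{B}$ is an open ball in $\prod_{w\in J}S_w$.

Let $\mathcal{N}'$ be the part of $\mathcal{N}$ where the columns in $J$ are linearly independent. A dependence with support $J'\subseteq J$ has $|J'|-1$ parameters and imposes $\dim S_{J'}\geq|J'|+2$ linear conditions. So the dependent tuples have codimension at least $3$ in $\mathcal{B}$, and their complement is connected. The set $\mathcal{N}'$ is a bundle with open convex fibers over this complement. It is thus a connected manifold, of dimension
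\[
(n-1-\dim S_J)+(\dim S_J-|J|)+(N-n+|J|)=N-1.
\]
By the first part of Lemma \ref{dimension}, $\mathcal{N}'\cap E^\circ$ is nonempty and connected. By the second part, it is dense in the $(N-1)$-dimensional manifold $\mathcal{N}\cap E^\circ$, which is therefore connected.
\end{proof}

\begin{lemma}\label{touch}
Every singular $M\in Q$ lies in the closure of exactly one chamber.
\end{lemma}

\begin{proof}
On $\mathcal{S}$ the determinant is a nonconstant polynomial that is affine in each coordinate. It is therefore harmonic, and takes both signs near each of its zeros. So $M$ lies in the closure of at least one chamber.

Let $E_Q$ be the part of $E$ over $Q$. At a point $(M',[u])$ of $E_Q\cap E^\circ$, let $v$ span the kernel of $M'$. The derivative of the determinant in the direction $\dot M$ is a nonzero multiple of $u^\top\dot Mv$. It does not vanish identically on $\mathcal{S}$, because $J(u)=\emptyset$. So the matrices of positive determinant near $M'$ lie in a single chamber $\lambda(M',[u])$, and $\lambda$ is locally constant on $E_Q\cap E^\circ$. By Lemma \ref{local}, $\lambda$ extends to a locally constant function on $E_Q$.

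The part of $E$ over $M$ is a projective space, so $\lambda$ is constant on it. Since $\mathbb{P}^{n-1}$ is compact, $\lambda$ has this same value $\lambda_0$ on the part of $E$ over some open ball $\mathcal{B}\subseteq Q$ around $M$. Take any $M^+\in\mathcal{B}$ with positive determinant, and some $M^-\in\mathcal{B}$ with negative determinant. The projection of $E\setminus E^\circ$ to $\mathcal{S}$ is a closed set of singular matrices of dimension at most $N-3$. So some path in $\mathcal{B}$ from $M^+$ to $M^-$ avoids it. The first singular matrix on this path comes from $E^\circ$, and hence $M^+$ lies in the chamber $\lambda_0$.
\end{proof}

Now let $M$ be a weakly reachable response matrix of $T$ with $\det M>0$, and let $\gamma:[0,1]\to K_T$ be the corresponding path. By Lemma \ref{touch}, the closures of the finitely many chambers partition $\{M'\in Q:\det M'\geq0\}$. So $\gamma(\delta)$ and $\gamma(1-\delta)$ lie in the same chamber for small $\delta>0$. Join them by a path in that chamber, and divide each column by its diagonal entry. We obtain a path in $K_T$ from $I$ to $M$ with positive determinant, which we may take to be polygonal.

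Extend each corner of this path to a matrix in $K$ with unit columns outside $T$, choosing the identity at the start and a response matrix at the end. The resulting polygonal path has the same determinants. By DU, $\det M=1$. Thus strong DU holds. \qed

\subsection{Proof of Theorem \ref{general}}

\textbf{(i)} Suppose $M$ is reachable and $\det M\geq2$. Choose $b\in\Z^n\setminus M\Z^n$. We first build a system of equations with no integer solution, and then turn it into a market. All norms are maximum norms.

\begin{lemma}\label{curves}
There are maps $g_w:\Z\to\Z^n$, for $w\in W$, and an integer $R>0$ with the following properties. Every step $g_w(t)-g_w(t-1)$ lies in $D_w$, and equals $e_w$ if $t>R$ or $t\leq-R$. Moreover, $\sum_wg_w(p_w)\neq b$ for all $p\in\Z^n$.
\end{lemma}

\begin{proof}
Choose a piecewise linear path $\gamma:\R\to K$ of nonsingular matrices with $\gamma(s)=M$ for $s\leq1$ and $\gamma(s)=I$ for $s\geq2$. Let $\ell$ be a Lipschitz constant for its columns $\gamma_w$. Let $c>0$ satisfy $\|\gamma(s)p\|\geq c\|p\|$ for all $s$ and $p$. We follow this path slowly, on a logarithmic scale. Take $L$ large and $R=\lceil e^{2L}\rceil$.

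Fix $w$. For $j=1,\dots,R$, write $\gamma_w(\ln j/L)=\sum_{d\in D_w}\mu_j(d)\,d$ as a convex combination. When $j\leq e^L$, put all the weight on the $w$-th column of $M$. Choose $d_1,\dots,d_R\in D_w$ in turn, letting $d_j$ maximize the deficit\footnote{This is a crude form of the chairman assignment of \cite{T80}.}
\[
\sum_{i\leq j}\mu_i(d)-|\{i<j:d_i=d\}|.
\]
These deficits sum to $1$, so the largest is positive. By induction, after each choice the remaining deficits exceed $-1$ and sum to $0$. Their absolute values thus sum to at most $C=2\max_w|D_w|$. Set $d_j=e_w$ for $j>R$. For $t\geq0$ define $g_w(t)=d_1+\dots+d_t$ and $g_w(-t)=-g_w(t)$. Then $g_w(t)$ is within $C$ of $\sum_{j\leq t}\gamma_w(\ln j/L)$ for every $t\geq0$.

Let $p\in\Z^n$ and $r=\|p\|$. For $j\leq e^L$, the vector $d_j$ is the $w$-th column of $M$. So if $r\leq e^L$, then $\sum_wg_w(p_w)=Mp\neq b$. If $r>e^L$, the inequality $r!\geq(r/e)^r$ gives
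\[
\|g_w(p_w)-p_w\gamma_w(\ln r/L)\|\leq C+\frac{\ell}{L}\sum_{j=1}^r\ln\frac rj\leq C+\frac{\ell r}{L}.
\]
Hence $\|\sum_wg_w(p_w)\|\geq(c-n\ell/L)r-nC$. The constants $c$, $\ell$ and $C$ do not depend on $L$, so this exceeds $\|b\|$ when $L$ is large.
\end{proof}

Let $m$ be a large integer. For each $w$ and each integer $t$ with $-R-m<t\leq R$, create a firm $f=f_{w,t}$. Give it a preference from $\mathcal{P}$ and a set $X_f\not\ni w$ such that
\[
Ch_f(X_f\cup\{w\})-Ch_f(X_f)=g_w(t)-g_w(t-1).
\]
For $t\leq-R$, use the single-job preference and $X_f=\emptyset$.

Workers of type $v$ rank first, in any order, the firms $f$ with $v\in X_f$. Call these the top firms of $v$. Next come the firms $f_{v,t}$ in increasing order of $t$, and then $\nul$. The supplies are
\[
q=b+\sum_fCh_f(X_f)-\sum_wg_w(-R-m).
\]
Since $g_w(-R-m)=g_w(-R)-me_w$, each $q_v$ equals $m$ plus a constant. The number of top firms of $v$ does not depend on $m$. Choose $m$ so that every $q_v$ exceeds this number.

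Suppose $\eta$ is stable. Some worker of type $v$ is not at a top firm, so $v$ is available to all its top firms. No type is available to a firm that it finds unacceptable. Hence, for $f=f_{w,t}$, the set $A_f(\eta)$ is either $X_f$ or $X_f\cup\{w\}$. If $w$ is available to $f_{w,t}$, it is also available to $f_{w,t'}$ for $t'<t$. So there is an integer $t_w\in[-R-m,R]$ such that $w$ is available to $f_{w,t}$ exactly when $t\leq t_w$.

Let $s_w$ be the number of unmatched workers of type $w$. If $s_w>0$, then $t_w=R$. In all cases, therefore, $g_w(t_w)+s_we_w=g_w(t_w+s_w)$. Counting the workers of each type gives
\[
q=\sum_fCh_f(X_f)+\sum_w\big[g_w(t_w+s_w)-g_w(-R-m)\big].
\]
Thus $\sum_wg_w(t_w+s_w)=b$, contradicting Lemma \ref{curves}.

\medskip
\noindent\textbf{(ii)} Fix a market, and let $k_w$ be the number of firms acceptable to $w$. For $p\in\Z^n$, let $\bar p_w$ be the point of $[0,k_w]$ nearest to $p_w$. Offer type $w$ to its $\bar p_w$ best firms, and let $O_f(p)$ be the set of types offered to $f$. Define the excess demand
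\[
Z(p)=\sum_{f\in F}Ch_f(O_f(p))+(p-\bar p)-q.
\]

\begin{lemma}\label{cutoff}
If $Z(p)=0$ for some $p\in\Z^n$, the market has a stable matching.
\end{lemma}

\begin{proof}
If $p_w<0$, then $Z_w(p)=p_w-q_w<0$. So $p\geq0$ and $p-\bar p\geq0$. Give each firm $f$ the types in $Ch_f(O_f(p))$, and leave $p_w-\bar p_w$ workers of type $w$ unmatched. This is a matching $\eta$, and no worker is at an unacceptable firm.

Suppose $w\notin O_f(p)$. If $f$ is unacceptable to $w$, then $w\notin A_f(\eta)$. If $f$ is acceptable, then $p_w<k_w$. So every worker of type $w$ is employed by a firm she prefers to $f$, and again $w\notin A_f(\eta)$. Hence $\eta(f)\subseteq A_f(\eta)\subseteq O_f(p)$, which gives $Ch_f(A_f(\eta))=\eta(f)$.
\end{proof}

The map $Z$ has three properties:
\begin{description}
\item[(a)] $Z(p+e_w)-Z(p)\in D_w\cup\{0\}$;
\item[(b)] $Z(p)-p$ is bounded;
\item[(c)] $Z(p)-p$ is constant on the set where $p_w\geq k_w$ for all $w$.
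\end{description}
Order the tiers so that no arc leads from a later tier to an earlier one. By (a), the coordinates of $Z$ in a tier do not depend on the coordinates of $p$ in later tiers. So we can solve $Z(p)=0$ one tier at a time, as in the multi-stage mechanism of \cite{H21}.

Fix a tier $T$ and the coordinates of $p$ in earlier tiers. From now on, restrict $p$, $Z$ and all responses to $T$. Properties (a)--(c) still hold. Extend $Z$ affinely to each simplex of the standard triangulation. The vertices of such a simplex are obtained by starting at an integer point and adding the unit vectors one at a time, in some order. By (a), the $w$-th column of every Jacobian lies in $D_w\cup\{0\}$. Let $\mathcal{M}$ be the finite set of matrices of this form.

Choose a nonsingular $B$ in the relative interior of $K_T$; there is one near $I$. Let $Q$ be as in the proof of Theorem \ref{main}. For $\varepsilon>0$, put
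\[
\Phi_\varepsilon(p)=Z(p)+\varepsilon Bp,\qquad
\mathcal{C}_\varepsilon=\operatorname{conv}\mathcal{M}+\varepsilon B\subseteq Q.
\]
For each $M\in\mathcal{M}$, $\det(M+\varepsilon B)$ is a nonzero polynomial in $\varepsilon$. So all Jacobians of $\Phi_\varepsilon$ are nonsingular for small $\varepsilon$. By (b), preimages of bounded sets are bounded, uniformly in small $\varepsilon\geq0$. If all coordinates of $p$ are large, then by (b) and (c), $p$ is the only preimage of $\Phi_\varepsilon(p)$. Hence Theorem \ref{fixed} applies with $M_0=I+\varepsilon B$. Call the resulting component $\Omega_\varepsilon$.

Take a point $y$ outside the images under $Z$ of the simplices on which $Z$ has a singular Jacobian. Such points are dense. For each small $\varepsilon>0$, the point $y$ has a preimage under $\Phi_\varepsilon$ in a simplex on which the Jacobian of $\Phi_\varepsilon$ lies in $\Omega_\varepsilon$. Only finitely many simplices can occur, so one simplex $\sigma$ serves along a sequence $\varepsilon\to0$. Then $y\in Z(\sigma)$, and so the Jacobian $M$ of $Z$ on $\sigma$ is nonsingular. In particular $M$ has no zero column, and it is a response matrix of $T$. Since $M+\varepsilon B\in\Omega_\varepsilon$ along the sequence, $\det M>0$.

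For a small $\varepsilon$ in the sequence, go straight from $I$ to $I+\varepsilon B$, then within $\Omega_\varepsilon$ to $M+\varepsilon B$, and then straight to $M$. This path has nonnegative determinant and lies in $Q$ except at its ends. Dividing each column by its diagonal entry shows that $M$ is weakly reachable. By strong DU, $\det M=1$.

Finally let $y\to0$. Again one simplex $\sigma$ serves along a sequence, so $Z(p)=0$ for some $p\in\sigma$, and the Jacobian $M$ on $\sigma$ has determinant $1$. If $p^0$ is a vertex of $\sigma$, then $p=p^0-M^{-1}Z(p^0)$ is an integer vector. This solves the equations of the tier, and Lemma \ref{cutoff} completes the proof. \qed

\subsection{Proof of Theorem \ref{fixed}}

\emph{Links.} The set $\{M\in\mathcal{C}:\det M\geq0\}$ has finitely many components, all compact. For $v\neq0$, the set $\mathcal{C}_v=\{M\in\mathcal{C}:Mv=0\}$ is convex and consists of singular matrices. So it lies within one component. It follows that
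\[
\{v\neq0:\mathcal{C}_v\text{ meets }\Omega\}\qquad\text{and}\qquad
\{v\neq0:\mathcal{C}_v\text{ meets another component}\}
\]
are disjoint, and by compactness both are closed in $\R^n\setminus\{0\}$.

Let $a\neq b$ satisfy $\Phi(a)=\Phi(b)$. The average of the Jacobians along the segment from $b$ to $a$ belongs to $\mathcal{C}_{a-b}$. So $a-b$ lies in one of the two sets. Say that $a$ and $b$ are \textbf{linked} if it lies in the first. Since the sets are closed and disjoint, a nearby pair with equal images is linked if and only if $a$ and $b$ are.

\emph{The invariant.} Call $y$ \emph{regular} if each of its finitely many preimages is interior to a simplex. For a variable $x>0$, put $\bar x=x/(1+x)$. Give a preimage $a$ with Jacobian $M$ the weight
\[
\omega(a)=\begin{cases}
x&\text{if }\det M>0\text{ and }M\in\Omega,\\
\bar x&\text{if }\det M>0\text{ and }M\notin\Omega,\\
-\bar x&\text{if }\det M<0.
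\end{cases}
\]
A \emph{clique} is a set of pairwise linked preimages, possibly empty. Define
\[
\Pi(y)=\sum_{\text{cliques }C\subseteq\Phi^{-1}(y)}\ \prod_{a\in C}\omega(a).
\]
We claim that $\Pi(y)$ is the same function of $x$ for all regular $y$.

On the open set of regular points, preimages move continuously within their simplices, so $\Pi$ is locally constant. By properness, the images of the faces of the triangulation form a locally finite family. Hence two regular points can be joined by a polygonal path that misses the images of the faces of dimension at most $n-2$ and contains only finitely many nonregular points. Let $y^*$ be one of these points.

For regular $y$ near $y^*$, the preimages of $y$ fall into clusters, one (possibly empty) near each preimage $a^*$ of $y^*$. Two points in different clusters are linked exactly when the corresponding preimages of $y^*$ are. Therefore
\[
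\Pi(y)=\sum_{\text{cliques }C\subseteq\Phi^{-1}(y^*)}\ \prod_{a^*\in C}\pi_{a^*}(y),
\]
where $\pi_{a^*}(y)$ is the sum of the products of weights over the nonempty cliques in the cluster of $a^*$. It suffices to show that $\pi_{a^*}(y)$ does not depend on $y$.

This is clear if $a^*$ is interior to a simplex. Otherwise $a^*$ lies in the relative interior of a facet shared by two simplices, with Jacobians $M$ and $M'$. These agree on the directions of the facet. So $M-M'$ has rank at most $1$, and the determinant is affine on the segment $[M,M']$.

If $\det M$ and $\det M'$ have the same sign, the two sides of the facet are mapped to opposite sides of its image. The cluster is then a single point. Its weight is the same on both sides, because the determinant keeps its sign on $[M,M']$.

If $\det M>0>\det M'$, the two sides are mapped to the same side. The cluster is then either empty, with $\pi_{a^*}(y)=0$, or consists of two points $a,b$, one in each simplex. In the latter case the average Jacobian between $a$ and $b$ is the unique singular matrix in $[M,M']$. That matrix lies in $\Omega$ if and only if $M$ does. There are two possibilities:
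\begin{itemize}
\item If $M\in\Omega$, the points are linked, and $\pi_{a^*}(y)=x-\bar x-x\bar x=0$.
\item If $M\notin\Omega$, they are not linked, and $\pi_{a^*}(y)=\bar x-\bar x=0$.
\end{itemize}
This proves the claim.

\emph{Conclusion.} At the point with a single preimage, $\Pi=1+x$. Suppose a regular $y$ had no preimage with Jacobian in $\Omega$. Then $\Pi(y)$ would be a polynomial in $\bar x\in(0,1)$, and would stay bounded as $x\to\infty$. This contradicts $\Pi(y)=1+x$. So the images of the simplices with Jacobians in $\Omega$ cover the regular points. The regular points are dense and the union of these images is closed, so it is all of $\R^n$. \qed

\subsection{Proof of Theorem \ref{teams}}

The responses to $w$ are $e_w$, the teams containing $w$, and, for $w\in V$, vectors $e_w-X$ with $X\subseteq V\setminus\{w\}$.

\medskip
(1) \emph{There is no bottleneck.} Consider the hypergraph on $W$ whose edges are the teams and the two-element subsets of $V$. Each edge is the support of a response to each of its members. Two edges share at most one type. Since $k,l\geq2$, the hypergraph is connected, and it stays connected when one edge is removed or when one type is removed from all edges. In particular, $W$ is a single tier.

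If $J$ were a bottleneck, all edges meeting both $J$ and $W\setminus J$ would have the same intersection with $W\setminus J$. If this intersection has two or more elements, there is only one such edge, and removing it disconnects the hypergraph. If it is a single type, removing that type disconnects the hypergraph. Both are impossible.

\medskip
(2) \emph{The blocks on $H=G\cup\{y,z\}$.} We claim that a nonsingular $H\times H$ block of a response matrix is triangular under some ordering of $H$. Its columns are unit vectors, teams, or $\pm(e_y-e_z)$. Delete the unit columns together with the corresponding rows. In the remaining nonsingular matrix, no team is used twice, and $\pm(e_y-e_z)$ is used at most once.

Take the product teams with a plus sign, the regional teams with a minus sign, and the last vector as $e_z-e_y$. Each row then has at most one $+1$ and at most one $-1$. If every row had both, these columns would sum to zero. So some row has its diagonal entry as its only nonzero entry. Deleting that row and its column, and repeating, proves the claim.

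Consequently, the $H\times H$ block of a response matrix has determinant $0$ or $1$. The same holds for the $G\times G$ block, as we see by taking unit columns for $y$ and $z$. Moreover, replacing a $z$-th column $e_z-e_y$ by $e_z$ keeps a triangular block triangular, so it never lowers the determinant on $H$. The same is true with $y$ and $z$ exchanged.

\medskip
(3) \emph{DU holds.} Let $M$ lie in the relative interior of $K$. By (2) and multilinearity, $\det M_{HH}\leq1$. Also $g=\det M_{GG}>0$, since the identity has positive weight in the expansion. Consider the Schur complement
\[
\widehat M=M_{VV}-M_{VG}M_{GG}^{-1}M_{GV}.
\]
It differs from $M_{VV}$ only in the block on $\{y,z\}$. If we replace the $z$-th column of $M_{HH}$ by $e_z$, its determinant becomes $g\widehat M_{yy}$. If we use $e_z-e_y$ instead, it becomes $g(\widehat M_{yy}+\widehat M_{zy})$. By (2) and multilinearity, the first number is at least the second. So $\widehat M_{zy}\leq0$, and likewise $\widehat M_{yz}\leq0$. Thus all off-diagonal entries of $\widehat M$ are nonpositive, and $\widehat M_{ww}=1$ for $w\neq y,z$.

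Now take a path with positive determinant from $I$ to a response matrix. Mix it with a fixed point of the relative interior of $K$, giving that point a small weight $\varepsilon$. Along the new path, $\widehat M$ starts near $I$ and stays nonsingular. Applying (\ref{hadamard}) to the types in $V\setminus\{y,z\}$, one after another, gives
\[
\det M=g\det\widehat M\leq g\det\widehat M_{\{y,z\},\{y,z\}}=\det M_{HH}\leq1
\]
along the new path. Letting $\varepsilon\to0$ shows that the response matrix has determinant $1$. So DU holds, and Theorem \ref{main} gives the guarantee. \qed

\end{document}
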